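\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Doubly Logarithmic Law for Finitely Repeated Power Control with Privately Known I.I.D.\ Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a multiple access channel whose transmitters selfishly maximize their energy-efficiency over a known number $T$ of blocks. The channel gains are i.i.d.\ with a known law, and each transmitter observes only his own gain and the total received power. The known cooperation plan for this game needs a number of blocks at least linear in the peak-to-average ratio $D$ of the gains. We determine the true requirement, over all Nash equilibria. When the power limit is fixed and leaves a fixed margin above the one-shot equilibrium, the largest total gain from cooperation is within constant factors of $\sum_{n=1}^{T-1}D^{-2^{-n}}$. Thus $\log_2\log_2 D+O(1)$ blocks are necessary and sufficient to gain one block's utility, and with unbounded gains no equilibrium cooperates at any horizon. Deep fades can remove this obstruction. For atomless laws, a high enough power limit, rare deep fades and a public lottery, cooperation under unbounded fading is possible if and only if the non-saturated one-shot equilibrium power is sometimes unaffordable. Under the same conditions it is therefore possible with Rayleigh fading, and with $N$-branch diversity it takes $\log_2N+O(1)$ blocks.
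\end{abstract}

\section{Introduction}

In the power control (PC) game of Goodman and Mandayam \cite{gm}, each transmitter of a multiple access channel chooses his power so as to deliver as many bits per Joule as he can. The Nash equilibrium (NE) of the one-shot game is inefficient: all the transmitters would gain by lowering their powers together. Le Treust and Lasaulce \cite{ll} showed that repetition can enforce a better operating point (OP), using only individual channel state information (CSI) and the total received power as a public signal. In their finitely repeated game (FRG), the transmitters play the OP until $T_0$ stages remain, then play the one-shot NE, and answer any deviation with full power.

This plan has a limitation, which is pointed out in \cite{ll}. A transmitter's channel gain multiplies his current utility, so a very good channel makes him very impatient. As a result, $T_0$ grows at least linearly with the ratio between the largest and the smallest gain. One example in \cite{ll} needs $2852$ stages for a ratio of $20$~dB. The cross-layer extension \cite{mhiri} uses a plan of the same form and also reports thousands of stages at $20$~dB. The stochastic game formulation \cite{meriaux} concerns discounted games with finitely many channel states. For the FRG, the available conditions are only sufficient ones, attached to one plan. We ask what channel gain dynamics a game of $T$ stages can tolerate when \emph{every} equilibrium is allowed.

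We answer this question for gains that are i.i.d.\ across transmitters and blocks, with a commonly known law. First, suppose that the power limit is fixed and always leaves a margin above the one-shot NE. We determine the best equilibrium gain up to constant factors, for every horizon and every such law. The admissible dynamics turns out to be doubly exponential in $T$. Second, the restriction never disappears: if the gains are unbounded and the one-shot NE is always affordable, every NE of the FRG repeats the one-shot NE. These converse results cover mixed strategies that depend on private histories. Third, under the conditions of Theorem~\ref{th:fades}, which include a public lottery, occasional deep fades make cooperation possible again. The two ends of the gain distribution therefore act in opposite directions, which their ratio cannot express.

Several ideas from game theory are relevant. The plan of \cite{ll} follows the logic of the Nash folk theorem of Beno\^it and Krishna \cite{bk}; see \cite{hr} for a recent finite-horizon folk theorem with public monitoring. Chou and Geanakoplos \cite{cg} and Conlon \cite{conlon} showed that, in smooth games, a minute amount of commitment or irrationality near the end can support much cooperation earlier. Our construction uses their amplification mechanism. Here, however, the equilibria are exact, the size of the initial seed is dictated by the fading law, and the amplification has to survive defections that really occur. Punishments on the equilibrium path go back to \cite{gp}, and the constraint that one private type can imitate another is central in \cite{abs}. Anti-folk theorems are known under noisy monitoring, for finite horizons \cite{sekiguchi} and for strategies with a finite past in the presence of payoff shocks \cite{peski}. In our game the signal is noiseless and the strategies are unrestricted. We are not aware of an earlier converse in terms of the gain dynamics, or of an earlier observation of the role of saturation.

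Sec.~\ref{sec:model} describes the system and Sec.~\ref{sec:rg} the repeated game. The results are stated and discussed in Sec.~\ref{sec:eq}. Sec.~\ref{sec:num} works out an example and Sec.~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{System model}\label{sec:model}

\subsection{Signal model}

There are $K\ge2$ transmitters and one receiver. On block $t$, transmitter $i$ has channel gain $\eta_i(t)=|g_i(t)|^2$ and transmit power $p_i(t)\in[0,P]$. The gains are i.i.d.\ over $i$ and $t$, with a law $\mu$ on $(0,\infty)$ of finite mean. We choose units in which the noise variance, the information rates and $\E\eta$ equal $1$. We write $\eta^{\min}$ for the infimum of the support of $\mu$, and $D\in[1,\infty]$ for its supremum. We also put $m_2=\E\eta^2\ge1$.

As in \cite{ll}, we take the received power $a_i=\eta_ip_i\in[0,\eta_iP]$ as the action. The energy-efficiency of transmitter $i$ is
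\begin{equation}
u_i=\eta_i\,\hat u(a_i,I_i),\qquad \hat u(a,I)=\frac{f(a/I)}{a},\qquad I_i=1+\sum_{j\ne i}a_j,
\end{equation}
with $\hat u(0,I)=0$. The efficiency function $f:[0,\infty)\to[0,1]$ is of class $C^2$, with $f(0)=f'(0)=0$ and $f'>0$ on $(0,\infty)$. It is sigmoidal: $f''>0$ on $(0,x_0)$ and $f''<0$ on $(x_0,\infty)$ for some $x_0>0$. The usual choices $(1-e^{-x})^M$, $M\ge2$, and $e^{-c/x}$ qualify.

\subsection{Review of the one-shot power control game}

Let $\beta$ be the unique positive root of $xf'(x)=f(x)$, and let $\bar u=f(\beta)/\beta$. We assume throughout the usual load condition $\rho=(K-1)\beta<1$. If all the other transmitters play $b$, the interference plus noise and the unconstrained best reply are
\[
J(b)=1+(K-1)b,\qquad \BR(b)=\beta J(b)=\beta+\rho b .
\]
The non-saturated one-shot NE \cite{gm} and its expected utility are
\[
a^*=\frac{\beta}{1-\rho},\qquad u^*=\frac{\bar u}{J(a^*)}.
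\]
If everybody plays $b$, each expects $\phi(b)=\hat u(b,J(b))$. We have $\phi(0)=0$ and $\phi'<0$ on $[a^*,\infty)$. Hence $\phi$ has a maximizer $\tilde a\in(0,a^*)$, with $\tilde u=\phi(\tilde a)>u^*$. This is the OP of \cite{ll}.

To describe the power limit, we fix a level $A>a^*$. A transmitter is in a \emph{deep fade} when he cannot reach this level, which has probability
\[
q=\mu(\eta P<A).
\]
The case $q=0$ is the non-saturated regime of \cite{ll}, with a margin. In that case $A/P\le\eta^{\min}\le1$, so $D$ differs from the ratio of the extreme gains by a factor of at most $P/A$.

\section{The finitely repeated PC game}\label{sec:rg}

\subsection{Information assumptions}

The parameters $f,K,P,\mu,T$ are common knowledge. At stage $t$, transmitter $i$ privately learns $\eta_i(t)$ and draws a private random seed. He then chooses $a_i(t)$. Afterwards all the transmitters, including the silent ones, observe
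\[
\omega(t)=1+\sum_{j=1}^Ka_j(t).
\]
We also allow a \emph{public lottery}, that is, an independent uniform variable seen by everybody at the start of each stage. The converse results hold with or without it. The equilibria of Theorem~\ref{th:law} do not use it, and those of Theorem~\ref{th:fades} do.

\subsection{Repeated game formulation}

\begin{definition}[Strategies and equilibria]
A strategy of transmitter $i$ specifies each $a_i(t)\in[0,\eta_i(t)P]$ as a Borel function of all that he has observed so far, his seeds included. His utility is $v_i=\E\sum_{t=1}^Tu_i(t)$. An NE is a joint strategy at which no transmitter can increase $v_i$ by changing his own strategy.
\end{definition}

\begin{definition}[Cooperation gain and critical horizon]
We put
\[
G_T=\sup_{\mathrm{NE}}\ \frac1K\sum_{i=1}^Kv_i-Tu^*,\qquad T^*=\inf\{T:\ G_T\ge u^*\}.
\]
\end{definition}

Thus $T^*$ is the first horizon at which cooperation is worth one additional block. For $x\ge1$ we write
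\[
\ell(x)=\log_2\log_2(2x).
\]

\section{Equilibrium analysis}\label{sec:eq}

\subsection{A limit on all equilibria}

\begin{theorem}[The last stages of any equilibrium]\label{th:converse}
(i) Let $\xi=\max\{1/D,\sqrt q\}$. There is a constant $C$, depending only on $(f,K,A,P)$, such that in every NE, for all $i$ and $0\le n<T$,
\begin{equation}\label{eq:conv-a}
\min\{1,\,|a_i(T-n)-a^*|\}\le C\,\xi^{2^{-n}}
\end{equation}
almost surely on the event $\eta_i(T-n)P\ge A$, and
\begin{equation}\label{eq:conv-u}
|\E u_i(T-n)-u^*|\le C\,\xi^{2^{-n}}.
\end{equation}
If $q=0$, then also $a_i(T)=a^*$ almost surely.

(ii) If $D=\infty$ and $\eta^{\min}P\ge a^*$, then for every $T$ and in every NE, $a_i(t)=a^*$ almost surely for all $i$ and $t$.
\end{theorem}

The proof is in App.~\ref{app:converse}. In case (ii), full power would hold a deviator strictly below $u^*$. This is the hypothesis that yields a folk theorem under complete information \cite{bk}. An unbounded upper tail defeats it, however thin the tail is.

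\subsection{Equilibria that reach the limit}

\begin{theorem}[The doubly logarithmic law]\label{th:law}
Assume $q=0$ and $D<\infty$. There are positive constants $c,C$, depending only on $(f,K,A,P)$, such that for every $T\ge1$
\begin{equation}\label{eq:law}
c\sum_{n=1}^{T-1}D^{-2^{-n}}\ \le\ G_T\ \le\ C\sum_{n=1}^{T-1}D^{-2^{-n}}
\end{equation}
and
\begin{equation}\label{eq:op}
G_T\ \ge\ (\tilde u-u^*)\bigl(T-\ell(D)-Cm_2\bigr).
\end{equation}
The lower bounds are achieved by symmetric equilibria without a public lottery.
\end{theorem}

The plan of \cite{ll} earns $(\tilde u-u^*)(T-T_0)$ with $T_0$ at least of order $D$. For laws with bounded second moment, (\ref{eq:op}) gives the same expression with $T_0=\ell(D)+O(1)$. By (\ref{eq:conv-a}), no equilibrium is close to the OP during the last $\ell(D)-O(1)$ stages.

\begin{theorem}[Deep fades restore cooperation]\label{th:fades}
There are positive constants $P_0,q_0,c,C$, depending only on $(f,K,A)$, with the following property. Assume that $P\ge P_0$, that $\mu$ is atomless with $q\le q_0$, and that a public lottery is available. If $\eta^{\min}P<a^*$, then, whether $D$ is finite or not:

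(i) $\liminf_{T\to\infty}G_T/T\ge c$;

(ii) if $m_2<\infty$, there is a finite $T_0$ such that for all $T\ge1$
\begin{equation}\label{eq:fades}
G_T\ge(\tilde u-u^*)(T-T_0)-Cm_2\sqrt q\;T;
\end{equation}

(iii) if in addition $\E[\eta P\,\one\{\eta P\le a^*/2\}]\ge q^2$, one can take $T_0=\ell(1/q)+Cm_2$.
\end{theorem}

For unbounded laws satisfying the standing assumptions of this theorem, we obtain an exact criterion. If $\eta^{\min}P\ge a^*$, then $G_T=0$ for every $T$. If $\eta^{\min}P<a^*$, then $G_T$ grows linearly in $T$.

\begin{corollary}[Critical horizons and standard fading laws]\label{cor}
(i) If $q=0$ and $D<\infty$, then $|T^*-\ell(D)|\le C(f,K,A,P)$.

Assume now that a public lottery is available and that $P$ exceeds a threshold depending only on $(f,K)$.

(ii) Under Rayleigh fading, $\liminf_TG_T/T\ge\tilde u-u^*-C(f,K)/\sqrt P$.

(iii) If $\eta$ is the average of $N$ independent unit exponential variables ($N$-branch diversity) and $P$ is fixed, then $T^*=\log_2N+O(1)$ as $N\to\infty$.
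\end{corollary}

The proofs are in App.~\ref{app:stage}--\ref{app:cor}. The following comments explain the mechanisms.

$\square$ Comment 1 (Cooperation plan). Lowering all the received powers from $a^*$ to $a^*-\eps$ earns order $\eps$ and creates a temptation of order $\eta\eps^2$. At stage $T-1$ the only available threat is jamming. It is not credible, so it has to deter even the gain $D$, which forces $\eps=O(D^{-1/2})$. At stage $T-2$ there is a new threat, namely to cancel the small agreement of stage $T-1$. This one can actually be carried out in equilibrium, so it only needs to deter ordinary gains. Transmitters on a channel peak are allowed to defect. A future surplus $S$ then supports $\eps$ of order $\sqrt S$, which produces the sequence $D^{-1/2},D^{-1/4},D^{-1/8},\dots$

$\square$ Comment 2 (Defections are necessary). Suppose that everybody plays $\tilde a$, whatever his gain, when $n$ stages remain. A transmitter whose gain is close to $D$ could take his best reply and then stay silent. Hence $n\bar u\ge D(\bar u/J(\tilde a)-\tilde u)$. The linear growth of $T_0$ in \cite{ll} is thus unavoidable for plans of that form.

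$\square$ Comment 3 (Role of individual CSI). A transmitter on a very high peak plays almost myopically. Since his gain is private, he can behave in the same way when his gain is ordinary, and the others cannot tell the difference. This is the idea of Theorem~\ref{th:converse}. With public gains and $q=0$ the obstruction disappears. In the spirit of \cite{rs}, the transmitters could use a constant $\eps$ at stage $T-1$ exactly when all the gains are at most $2$. This event has probability at least $2^{-K}$ whatever $D$ is.

$\square$ Comment 4 (Role of deep fades). A saturated transmitter cannot imitate a strong one, because he lacks the power. He can therefore be ordered to stay silent, under a threat that is never carried out. This creates a first surplus, which is then amplified as in Comment 1. Diversity makes such events rare. This is why $T^*$ diverges in Corollary~\ref{cor}(iii), although the limiting channel has no fading and a finite critical horizon.

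$\square$ Comment 5 (Scope). The plan of \cite{ll} needs only bounds on the gains, whereas ours use their law and their independence. Like the FRG plan of \cite{ll}, ours are Nash equilibria and contain threats that are not credible. In Theorem~\ref{th:law} such a threat concerns only the last stage. The constant of Theorem~\ref{th:converse} depends on $P$, and we do not claim tightness when $P$ grows with $D$ or $1/q$.

\section{Numerical example}\label{sec:num}

The constants in the proofs are not optimized, so we give a case that can be computed by hand. Let $K=2$, $f(x)=e^{-1/(2x)}$ and $P=3$. Then $a^*=1$, $\tilde a=1/2$ and $u^*=1/e$. Let $\mu$ have two atoms, one of them at $D=10^6$. We consider the limit in which this peak has vanishing probability, so that the other atom tends to $1$.

In units of $u^*$, the common level $b$ pays $e^{(1-1/b)/2}/b$, and the best reply to it pays $2/(1+b)$. The difference is the temptation per unit gain. Jamming at the last stage costs a deviator $1/2$. The plan of Comment 1 can be run as follows.
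\begin{center}
\begin{tabular}{c|c|c|c|c}
stage & level $b$ & temptation & available threat & surplus added\\\hline
$T-1$ & $0.999$ & $1.25\times10^{-7}$ & $0.5$ & $0.0005$\\
$T-2$ & $0.95$ & $0.00035$ & $0.0005$ & $0.0253$\\
$T-3$ & $0.7$ & $0.0234$ & $0.0258$ & $0.1530$\\
$T-4$ & $0.5$ & $0.1203$ & $0.1788$ & $0.2131$
\end{tabular}
\end{center}
In the first row the threat exceeds $D$ times the temptation. In the other rows it is the surplus accumulated in the rows above, and it deters the ordinary gain only. With a dynamics of $60$~dB, transmitters who are not on a peak thus play the OP when four further stages remain. A plan of the form used in \cite{ll} needs about $10^6\times0.1203/0.5\approx2.4\times10^5$ further stages.

\section{Conclusion}\label{sec:conc}

With privately known i.i.d.\ gains and a fixed power limit that leaves a margin, the FRG does have a finite admissible range of channel dynamics. Measured in decibels, this range is of order $2^T$. Reaching it requires tolerating defections on channel peaks. Under the conditions of Theorem~\ref{th:fades}, saturation in deep fades lifts the restriction altogether. Our results do not cover gains that are correlated in time, noisy measurements of the public signal, or frequent saturation. We also leave open whether Theorem~\ref{th:fades} holds without the lottery.

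\appendices

\section{Elementary properties of the utility}\label{app:facts}

In the proofs, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $(f,K,A)$, except in App.~\ref{app:converse} and App.~\ref{app:cor}, where they may also depend on $P$.

Let $\psi(x)=xf'(x)-f(x)$. Then $\psi(0)=0$ and $\psi'(x)=xf''(x)$, and $f(x)/x$ tends to $0$ at both ends of $(0,\infty)$. Hence $\psi$ has a unique positive zero $\beta$, which is simple and satisfies $\beta>x_0$. The function $\hat u$ is $C^1$ on $[0,\infty)\times[1,\infty)$ and $C^2$ for $a>0$, with
\begin{equation}\label{eq:der}
\partial_a\hat u=\frac{\psi(a/I)}{a^2},\qquad
\partial_I\hat u=-\frac{f'(a/I)}{I^2},\qquad
\partial_a\partial_I\hat u=-\frac{f''(a/I)}{I^3}.
\end{equation}
So $\hat u(\cdot,I)$ increases strictly up to $\beta I$ and decreases strictly afterwards. Moreover $0\le\hat u(a,I)\le\min\{\bar u/I,1/a\}$.

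Fix $B\ge a^*$. On $[\beta/2,B]\times[1,J(B)]$ we have
\begin{equation}\label{eq:factor}
\partial_a\hat u(a,I)=h(a,I)\,(\beta I-a),
\end{equation}
with $h$ continuous and positive, because $\beta$ is a simple zero. Let $I\in[1,J(B)]$, $x\in[0,B]$ and $y\in[\beta,B]$, with $y$ between $x$ and $\beta I$. Using monotonicity from $x$ to $(x+y)/2$ and integrating (\ref{eq:factor}) from there to $y$, we get
\begin{equation}\label{eq:quad}
\hat u(y,I)-\hat u(x,I)\ge c_B(x-y)^2,
\end{equation}
where $c_B>0$ depends only on $(f,K,B)$.

Finally, the mean of $\eta$ below a threshold is at most its overall mean, so
\begin{equation}\label{eq:weight}
\E[\eta\,\one\{\eta P<A\}]\le q.
\end{equation}

\section{Proof of Theorem \ref{th:converse}}\label{app:converse}

We treat both parts together, taking $A=a^*$ (hence $q=0$) for part (ii). Call a gain \emph{regular} if $\eta P\ge A$. The case $q=1$ is trivial, so assume $q<1$. Then $DP\ge A$, and $D$ is the essential supremum of the regular gains.

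Fix an NE. Let $e_n$ be the maximum over $i$ of the essential supremum of $\min\{1,|a_i(T-n)-a^*|\}$ on the event that $\eta_i(T-n)$ is regular. If all the gains of stage $T-k$ are regular, then $|\hat u(a_i,I_i)-u^*|\le Ce_k$, since $\hat u$ is bounded and locally Lipschitz. With (\ref{eq:weight}), this gives almost surely
\begin{equation}\label{eq:future}
\bigl|\E[u_i(T-k)\mid\text{all earlier stages}]-u^*\bigr|\le C(e_k+q).
\end{equation}
We now bound $e_n$ in terms of $e_0,\dots,e_{n-1}$.

\emph{Step 1: two deviations.} Fix $i$ and $t=T-n$. Let $X$ be the pair formed by the gain $\eta$ and the private seed of transmitter $i$ at stage $t$. Let $H$ be all his other information at that time. Then $X$ is independent of $(H,I_i(t))$. Leaving the dependence on $H$ implicit, write $a(X)$ for his action and put
\[
U(x)=\E[\hat u(x,I_i(t))\mid H],\qquad \bar U=\sup_{0\le x\le DP}U(x),\qquad
W(X)=\E\Bigl[\sum_{t'>t}u_i(t')\Bigm|H,X\Bigr].
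\]
We use a regular conditional law, so that $U$ is continuous. We have $0\le W\le n\bar u$. By (\ref{eq:future}), we also have $|W-nu^*|\le s$, where $s=C\sum_{k<n}(e_k+q)$.

On any measurable set of values of $(H,X)$, the transmitter may play a feasible rational level and stay silent afterwards. This cannot be profitable, so almost surely
\begin{equation}\label{eq:dev1}
U(a(X))\ge\max_{0\le x\le\eta P}U(x)-\frac{n\bar u}{\eta}.
\end{equation}

He may also simulate an independent copy $X'$ of $X$. On any measurable set of values of $(H,X,X')$ on which $a(X')\le\eta P$, he may play $a(X')$ and then follow his strategy as if he had drawn $X'$. The true $X$ has no effect on the later stages in that case. His conditional utility from stage $t$ on is therefore $\eta U(a(X'))+W(X')$. This cannot exceed $\eta U(a(X))+W(X)$ on a set of positive probability. Hence, almost surely,
\begin{equation}\label{eq:dev2}
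\eta\text{ regular and }a(X')\le\eta P\quad\Longrightarrow\quad U(a(X))\ge U(a(X'))-2sP/A .
\end{equation}

\emph{Step 2: near-optimality.} Let $\overline a$ and $\underline a$ be the essential supremum and infimum of the actions taken with regular gains at stage $t$, over all the transmitters. Put
\[
r=n\bar u/D+2sP/A,
\]
fix $r'>r$, and call a level $x\in[0,DP]$ \emph{good} if $U(x)\ge\bar U-r'$.

Apply (\ref{eq:dev1}) to gains close to $D$. For almost every $H$, there is a positive probability that $X'$ has a regular gain and satisfies $U(a(X'))\ge\bar U-n\bar u/D-(r'-r)$. By (\ref{eq:dev2}) and Fubini's theorem, for almost every $(H,X)$ with regular gain,
\begin{equation}\label{eq:alt}
a(X)\text{ is good,}\quad\text{or}\quad a(X)\le\eta P<x\le\overline a\ \text{ for some good }x.
\end{equation}

\emph{Step 3: contraction.} By Markov's inequality, $I_i(t)\le J(2P)$ with conditional probability at least $1/2$. Hence $\bar U\ge U(a^*)\ge2r_0$, where $r_0=\hat u(a^*,J(2P))/4$. Assume $r<r'<r_0$. Since $U(x)\le1/x$, every good level is at most $B=\max\{A,1/r_0\}$. By (\ref{eq:alt}), $\overline a\le B$.

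Given $H$, the variable $I_i(t)$ lies in $[J(\underline a),J(\overline a)]$ except with probability at most $Kq$. Projecting it onto this interval changes $U$ by at most $Kq\bar u$. If a good $x$ exceeds $y=\BR(\overline a)$, then (\ref{eq:quad}) gives
\[
r'\ge U(y)-U(x)\ge c_B(x-y)^2-2Kq\bar u .
\]
So every good level is at most $\BR(\overline a)+C\sqrt{r'+q}$. By (\ref{eq:alt}), the same bound holds for $\overline a$. Since $\BR(b)-a^*=\rho(b-a^*)$ with $\rho<1$, letting $r'\downarrow r$ yields
\begin{equation}\label{eq:upper}
\overline a\le a^*+C\sqrt{r+q}.
\end{equation}

Suppose that the right side of (\ref{eq:upper}) is at most $A$. The second alternative in (\ref{eq:alt}) is then impossible, so almost all actions taken with regular gains are good. If $\underline a<a^*$, then $y=\BR(\underline a)<a^*\le DP$. The same use of (\ref{eq:quad}) shows that every good level is at least $y-C\sqrt{r'+q}$. Therefore
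\begin{equation}\label{eq:lower}
\underline a\ge a^*-C\sqrt{r+q}.
\end{equation}

\emph{Step 4: induction.} In part (ii), if $e_k=0$ for all $k<n$, then $r=q=0$. Both (\ref{eq:upper}) and (\ref{eq:lower}) apply and give $e_n=0$. This proves (ii).

In part (i) we have $A>a^*$, so both bounds apply when $r+q$ is below a positive constant. Since $e_n\le1$, enlarging the constant gives in all cases
\[
e_n^2\le C_*\Bigl(\frac nD+(n+1)q+\sum_{k<n}e_k\Bigr).
\]
In particular $e_0\le\sqrt{C_*q}$, which vanishes if $q=0$. Put $\xi_k=\xi^{2^{-k}}$ and choose $Q\ge2$ with $Q^2\ge C_*(6+2Q)$. We show by induction that $e_n\le Q\xi_n$. This is clear if $n=0$ or $\xi_n>1/2$. Otherwise $\xi_{k-1}=\xi_k^2\le\xi_k/2$ for $1\le k\le n$, so
\[
n\xi\le\sum_{k<n}\xi_k\le2\xi_n^2 .
\]
As $n/D+(n+1)q\le3n\xi$, we get $e_n^2\le C_*(6+2Q)\xi_n^2\le Q^2\xi_n^2$. This proves (\ref{eq:conv-a}). Finally, (\ref{eq:conv-u}) follows from (\ref{eq:future}) and $q\le\xi_n$.

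\section{Amplifying a surplus}\label{app:stage}

We first solve a one-shot Bayesian game with a common penalty. The penalty will later be a loss of future utility.

\begin{lemma}[One stage with a penalty]\label{lem:stage}
There are positive constants $C_1,C_2,C$ with the following property. Let $b\in[\tilde a,a^*)$, $\eps=a^*-b$, $\Delta\ge C_1\eps^2$ and $q\le\min\{\eps,1/(8K)\}$. Put
\[
\pi=\mu\bigl(\eta\ge\Delta/(2C_2\eps^2)\bigr).
\]
There is a Borel function $w$ with values in $[0,\Delta]$ such that the one-shot game with private gains and utilities $u_i-w(\omega)$ has a symmetric equilibrium of expected utility
\begin{equation}\label{eq:V}
V\ge\phi(b)-C\bigl[(\eps+\Delta)\pi+(1+\Delta)q\bigr].
\end{equation}
If $q=0$, then $w$ takes only the values $0$ and $\Delta$.
\end{lemma}

\begin{IEEEproof}
Let $\phi_0=\min_{[\tilde a,a^*]}\phi>0$, $B=\max\{A,2/\phi_0\}$ and $y=\BR(b)=b+(1-\rho)\eps$. For a law $\nu$ on $[0,B]$, let $U_\nu(a)$ and $w_\nu(a)$ be the expectations of $\hat u$ and $w$ for a transmitter who plays $a$ against independent actions of law $\nu$. Put $\delta(\nu)=\int|a-b|\,d\nu(a)$.

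\emph{The temptation.} By (\ref{eq:quad}) and Taylor's formula at the maximizer $y$, for $a\in[0,B]$,
\[
\hat u(a,J(b))-\hat u(b,J(b))\le C\eps^2-c(a-y)^2 .
\]
The mixed derivative in (\ref{eq:der}) is bounded on $[0,B]\times[1,J(B)]$. Replacing $J(b)$ by the random interference thus changes the left side by at most $C|a-b|\,\delta(\nu)$ in expectation. Also $(a-y)^2\ge(a-b)^2/2-\eps^2$. So there are constants $C_2,c_2$ such that, whenever $\delta(\nu)\le(1+B)\eps$,
\begin{equation}\label{eq:tempt}
U_\nu(a)-U_\nu(b)\le C_2\eps^2-c_2(a-b)^2,\qquad a\in[0,B].
\end{equation}

Put $\Lambda=\sqrt{C_2/c_2}$ and $C_1=2C_2\max\{\Lambda,8K\}$. Markov's inequality gives
\begin{equation}\label{eq:markov}
\pi\le2C_2\eps^2/\Delta\le\min\{1/\Lambda,1/(8K)\}.
\end{equation}

\emph{The penalty.} Let $L$ be a Lipschitz constant of $\hat u$ on $[0,B]\times[1,J(B)]$. Define
\[
\begin{array}{lll}
\chi(x)=\min\{1,L|x|/(C_2\eps^2)\}, & \mc A=[0,B] & \text{if }q>0,\\
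\chi(x)=\one\{x\ne0\}, & \mc A=\{b\}\cup[y,B] & \text{if }q=0,
\end{array}
\]
and let $w(\omega)=\Delta\chi(\omega-1-Kb)$. In both cases the penalty is continuous on $\mc A^K$. Let $\mc N$ be the set of laws $\nu$ on $\mc A$ with
\[
\nu(\{b\})\ge1-\pi-q,\qquad \nu([b-\Lambda\eps,b+\Lambda\eps])\ge1-q .
\]
This set is nonempty, convex and weakly compact.

Let $\nu\in\mc N$. Then $\delta(\nu)\le\pi\Lambda\eps+Bq\le(1+B)\eps$, so (\ref{eq:tempt}) holds. All the other transmitters play $b$ with probability at least $3/4$. Moreover $|\chi(x+x')-\chi(x')|\le\chi(x)$ for all $x,x'$. Consequently
\begin{equation}\label{eq:compare}
w_\nu(a)-w_\nu(b)\ge\frac\Delta2\chi(a-b),\qquad
U_\nu(a)-U_\nu(b)\le C_2\eps^2\chi(a-b),
\end{equation}
the first inequality for all $a\ge0$ and the second for $a\in[0,B]$.

\emph{Best replies.} Levels outside $\mc A$ can be ignored. A level $a>B$ is worse than $b$, because its penalty is no smaller and $U_\nu(a)<1/B<3\phi_0/4\le U_\nu(b)$. If $q=0$, the interference is at least $J(b)$, so $U_\nu$ increases strictly on $[0,y]$. A level below $b$ is then worse than $b$. A level in $(b,y)$ is penalized for sure and is worse than $y$, which is feasible.

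A transmitter who is not in a deep fade can afford $b$. By (\ref{eq:compare}), his best replies satisfy $U_\nu(a)\ge U_\nu(b)$. By (\ref{eq:tempt}), they lie within $\Lambda\eps$ of $b$. If in addition $\eta<\Delta/(2C_2\eps^2)$, then (\ref{eq:compare}) shows that $b$ is his only best reply. Hence every best-reply policy has its action law in $\mc N$.

\emph{Existence.} We use distributional strategies \cite{mw}. Let $\Gamma$ be the set of laws of pairs $(\eta,a)\in(0,\infty)\times\mc A$ with first marginal $\mu$ and $a\le\eta P$. It is nonempty, convex and weakly compact. The map
\[
(\gamma,\nu)\mapsto\int\bigl(\eta U_\nu(a)-w_\nu(a)\bigr)\,d\gamma
\]
is linear in $\gamma$. It is jointly continuous on $\Gamma\times\mc N$, because $\mu$ is fixed and has a finite mean. Its maximizers over $\Gamma$ are carried by best replies. Their action marginals therefore define a correspondence from $\mc N$ to itself, with nonempty convex values and a closed graph. Such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point \cite{glicksberg}. This gives a symmetric equilibrium.

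\emph{Value.} A transmitter may stay silent in deep fades and play $b$ otherwise. By (\ref{eq:weight}), this shows that $V\ge(1-q)U_\nu(b)-K\Delta(\pi+q)$. Since $U_\nu(b)\ge\phi(b)-C\delta(\nu)$ and $\delta(\nu)\le\pi\Lambda\eps+Bq$, (\ref{eq:V}) follows.
\end{IEEEproof}

Suppose now that the one-shot game without penalty has a symmetric equilibrium of expected utility $v_0$, with
\begin{equation}\label{eq:v0}
|v_0-u^*|\le C_0q
\end{equation}
for a constant $C_0=C_0(f,K,A)$. For $q=0$ this is the equilibrium $a^*$. For Theorem~\ref{th:fades} it is constructed in App.~\ref{app:fades}. We say that a surplus $S$ is \emph{attainable in $n$ stages} if the $n$-stage game has a symmetric NE of utility $nv_0+S$. The surplus $0$ is always attainable, by repeating the one-shot equilibrium.

\begin{proposition}[Amplification]\label{prop:amp}
There are constants $q_1>0$, $C_3\ge1$ and $c_4\in(0,1]$ with the following property. Assume (\ref{eq:v0}), $q\le q_1$ and $0<s\le1$. Let a surplus $S_{n_0}\ge\max\{s,C_3q^2\}$ be attainable in $n_0$ stages. Then for $n>n_0$ there are surpluses $S_n$, attainable in $n$ stages, with
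\begin{equation}\label{eq:incr}
S_{n_0+k}-S_{n_0+k-1}\ge c_4^2\,s^{2^{-k}},\qquad k\ge1 .
\end{equation}
If $m_2<\infty$, then for all $T\ge1$
\begin{equation}\label{eq:total}
G_T\ge(\tilde u-u^*)\bigl(T-n_0-\ell(1/s)-Cm_2\bigr)-Cm_2\sqrt q\,T .
\end{equation}
If $q=0$, the construction introduces no lottery.
\end{proposition}

\begin{IEEEproof}
Let $S\ge S_{n_0}$ be attainable in $n$ stages. Put $\Delta=\min\{S,q^{-1/2}\}$, with $\Delta=S$ if $q=0$. Add a first stage in which an equilibrium of Lemma~\ref{lem:stage} is played. After the signal $\omega$, the lottery selects the $n$-stage equilibrium of surplus $0$ with probability $w(\omega)/S$, and that of surplus $S$ otherwise. If $q=0$, this probability is $0$ or $1$.

The selected equilibrium ignores the first stage, and the later gains are independent of that stage. So no continuation strategy does better than following it, and the first-stage incentives are exactly those of the lemma. Hence $S+V-v_0$ is attainable in $n+1$ stages. We use two choices of $b$.

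\emph{A small step.} Take $\eps=c_3\min\{1,\sqrt S\}$, so that $\Delta\ge\eps^2/c_3^2$. Let $\kappa_1=|\phi'(a^*)|/2>0$. For $c_3$ small enough we have $b\ge\tilde a$, $\Delta\ge C_1\eps^2$ and $\phi(b)\ge u^*+\kappa_1\eps$. By (\ref{eq:markov}),
\[
(\eps+\Delta)\pi\le2C_2(c_3^2+c_3)\,\eps .
\]
Fix $c_3$ so that this term costs at most $\kappa_1\eps/4$ in (\ref{eq:V}).

The quantity $(1+\Delta)q$ is at most $2\sqrt{S/C_3}$ if $S\le1$, and at most $2\sqrt{q_1}$ otherwise. For $C_3$ large and $q_1$ small, the condition of the lemma on $q$ holds, and the terms in $q$ from (\ref{eq:V}) and (\ref{eq:v0}) cost at most $\kappa_1\eps/4$. Thus, for some $c_4\in(0,1]$,
\begin{equation}\label{eq:small}
V-v_0\ge c_4\min\{1,\sqrt S\}.
\end{equation}

\emph{The operating point.} Let $S_*=\max\{1,C_1(a^*-\tilde a)^2\}$ and require also $q_1\le\min\{S_*^{-2},a^*-\tilde a\}$. If $S\ge S_*$, then $\Delta\ge S_*$ and the lemma applies with $b=\tilde a$. It gives
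\[
V-v_0\ge\tilde u-u^*-C\bigl[\Delta\,\mu(\eta\ge c\Delta)+\sqrt q\,\bigr].
\]
When $\Delta=q^{-1/2}$, Chebyshev's inequality bounds $\Delta\,\mu(\eta\ge c\Delta)$ by $Cm_2\sqrt q$. So, if $m_2<\infty$, we have in all cases
\begin{equation}\label{eq:big}
V-v_0\ge\tilde u-u^*-C\bigl[S\,\mu(\eta\ge cS)+m_2\sqrt q\,\bigr].
\end{equation}

Define $S_{n+1}$ from $S_n$ by the better of the available choices. If $S_{n_0+k-1}\ge c_4^2s^{2^{-(k-1)}}$, then (\ref{eq:small}) gives (\ref{eq:incr}) for this $k$. By induction, (\ref{eq:incr}) holds for all $k$.

For $k\ge\ell(1/s)$ we have $s^{2^{-k}}\ge1/2$. Hence $S_n\ge S_*$ from some stage $n_1\le n_0+\ell(1/s)+C$ on. From there the increments are at least $c_4$, so
\[
\sum_{n\ge n_1}S_n\,\mu(\eta\ge cS_n)
=\E\sum_{n\ge n_1}S_n\one\{S_n\le\eta/c\}
\le\E\Bigl[\frac\eta c\Bigl(1+\frac{\eta}{c\,c_4}\Bigr)\Bigr]\le Cm_2 .
\]
Summing (\ref{eq:big}) and using $G_T\ge S_T-C_0qT$ gives (\ref{eq:total}) for $T\ge n_1$. For $T<n_1$, the surplus $0$ suffices.
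\end{IEEEproof}

\section{Proof of Theorem \ref{th:law}}\label{app:law}

The upper bound in (\ref{eq:law}) follows by summing (\ref{eq:conv-u}) over $1\le n<T$, since the last stage contributes nothing.

For the lower bounds, put
\[
\kappa=u^*-\bar u/J(A)>0
\]
and consider the two-stage game. Everybody first plays $b=a^*-\eps$, with $\eps=c_5D^{-1/2}$. At the second stage everybody plays $a^*$ if $\omega=1+Kb$, and $A$ otherwise. These levels are feasible because $q=0$.

Any unilateral deviation at the first stage changes $\omega$. By Taylor's formula it gains at most $CD\eps^2=Cc_5^2$, and it loses at least $\kappa$ in expectation at the second stage. For a small constant $c_5$ this plan is therefore an NE. Its surplus is $\phi(b)-u^*\ge s$, where $s=cD^{-1/2}$ and $c\le1$.

Apply Proposition~\ref{prop:amp} with $n_0=2$. Since $s^{2^{-k}}\ge cD^{-2^{-(k+1)}}$, summing (\ref{eq:incr}) gives the lower bound in (\ref{eq:law}); the case $T=1$ is trivial. Since $\ell(1/s)\le\ell(D)+C$, (\ref{eq:total}) gives (\ref{eq:op}).

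\section{Proof of Theorem \ref{th:fades}}\label{app:fades}

Here $q>0$. For $b\in[\beta,a^*]$, consider the capped and the truncated channel inversion policies
\[
\alpha^0_b(\eta)=\min\{\eta P,b\},\qquad \alpha^1_b(\eta)=b\,\one\{\eta P\ge b\}.
\]
Let $U^j_b(a)$ be the expectation of $\hat u(a,I)$ when the other transmitters use $\alpha^j_b$. In both cases $I\in[1,J(b)]$, and $I=J(b)$ except with probability at most $Kq$.

\emph{Step 1: $U^j_b$ has a single peak.} Its derivative is positive on $(0,\beta)$ and negative on $(a^*,\infty)$. On $[\beta/2,A]$, its first two derivatives are within $Cq$ of those of $\hat u(\cdot,J(b))$. By (\ref{eq:factor}), every positive critical point is within $Cq$ of $\BR(b)$. For $q_0$ small, the second derivative is negative on that neighborhood, uniformly in $b$. So there is exactly one positive critical point, and $U^j_b$ increases before it and decreases after it.

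\emph{Step 2: two self-consistent levels.} Put $F_j(b)=(U^j_b)'(b)$. These functions are continuous because $\mu$ is atomless. We have $F_0(a^*)\le0$, and (\ref{eq:factor}) gives
\[
F_j(b)\ge c(1-\rho)(a^*-b)-Cq .
\]
Hence both functions are positive at $b_-=a^*-C'q$, for a suitable constant $C'$. We take $q_0$ small enough that $b_->\max\{\beta,\,a^*/2,\,x_0J(a^*)\}$. This is possible because $a^*=\beta J(a^*)$ and $\beta>x_0$.

Choose $b_0\in(b_-,a^*]$ with $F_0(b_0)=0$. By Step 1, $\alpha^0_{b_0}$ is a symmetric equilibrium of the one-shot game. Its utility $v_0$ satisfies (\ref{eq:v0}), by (\ref{eq:weight}) and $|b_0-a^*|\le C'q$.

For $I\le J(a^*)$ we have $b_0/I>x_0$. By (\ref{eq:der}), $\partial_a\hat u(b_0,I)$ increases with $I$ in this range. Since $\alpha^1_{b_0}\le\alpha^0_{b_0}$, we get $F_1(b_0)\le F_0(b_0)=0$. Choose $b_1\in(b_-,b_0]$ with $F_1(b_1)=0$. Write $U^j=U^j_{b_j}$ and $\alpha^j=\alpha^j_{b_j}$. Then $b_j$ is the global maximizer of $U^j$.

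\emph{Step 3: silence in deep fades pays.} We have $\alpha^1\le\alpha^0$. Put
\[
d=\E[\alpha^0-\alpha^1]\ \ge\ \E[\eta P\,\one\{\eta P<b_1\}].
\]
The right side is positive. Otherwise $I=J(b_1)$ almost surely, so $F_1(b_1)=0$ would force $b_1=a^*$ and $\mu(\eta P<a^*)=0$. This contradicts $\eta^{\min}P<a^*$.

By (\ref{eq:der}), $\partial_I\hat u(b_0,I)\le-c$ on $[1,J(a^*)]$. Therefore
\[
U^1(b_1)\ge U^1(b_0)\ge U^0(b_0)+cd=\max U^0+cd .
\]
Let $v_1$ be the expected stage utility when everybody uses $\alpha^1$. Compared with $\alpha^0$, a transmitter with $\eta P\ge b_1$ gains at least $\eta cd$, and any other loses at most $\eta\bar u$. By (\ref{eq:weight}),
\[
v_1-v_0\ge(1-q)cd-\bar u\,d/P\ge c_6d
\]
for a constant $c_6>0$, provided $P_0$ is large and $q_0$ is small.

\emph{Step 4: enforcement.} In the two-stage game, let everybody first use $\alpha^1$. If $\omega-1$ is an integer multiple of $b_1$, everybody then uses $\alpha^0$. Otherwise everybody plays $\min\{\eta P,A\}$, which holds any transmitter to at most $\bar u/J(A)+Kq\bar u$. For $q_0$ small, this is at most $v_0-\kappa/2$, with $\kappa$ as in App.~\ref{app:law}.

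A transmitter with $\eta P\ge b_1$ plays a global maximizer of $U^1$ and obtains the better continuation for sure. A transmitter with $\eta P<b_1$ who does not stay silent is detected for sure. He gains at most $\eta\bar u\le a^*\bar u/P$, which is below $\kappa/2$ for $P_0$ large. So the plan is an NE, with surplus at least $c_6d$.

\emph{Step 5: conclusion.} Play $k=\lceil C_3q^2/(c_6d)\rceil$ copies of this NE in succession, each ignoring the earlier ones. This attains a surplus of at least $C_3q^2$ in $n_0=2k$ stages. Apply Proposition~\ref{prop:amp} with $s=q^2$ and $q_0\le q_1$.

By (\ref{eq:incr}), $\liminf G_T/T\ge c_4^2-C_0q$, which gives (i) for $q_0$ small. Part (ii) is (\ref{eq:total}). Under the hypothesis of (iii), $b_1>a^*/2$ implies $d\ge q^2$, so $n_0\le C$. Since $\ell(q^{-2})\le\ell(1/q)+1$, part (iii) follows.

\section{Proof of Corollary \ref{cor}}\label{app:cor}

Let $\xi>0$ and $\xi_n=\xi^{2^{-n}}$. If $\xi_{T-1}\le1/2$, then (\ref{eq:conv-u}) gives $G_T\le C\sum_{n<T}\xi_n\le2C\xi_{T-1}$. So $G_T\ge u^*$ forces $\xi_{T-1}\ge c$, and therefore
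\begin{equation}\label{eq:Tlow}
T^*\ge\ell(1/\xi)-C .
\end{equation}

\emph{Statement (i).} Here $\xi=1/D$, so (\ref{eq:Tlow}) is the lower bound. Each term of the sum in (\ref{eq:law}) with $n\ge\ell(D)$ is at least $1/2$, which gives the upper bound.

For the other two statements, take $A=2a^*$. Both laws are atomless, with $\eta^{\min}=0$, $D=\infty$ and $m_2\le2$.

\emph{Statement (ii).} We have $q=1-e^{-A/P}\le A/P$, so (\ref{eq:fades}) applies for large $P$ and gives the claim.

\emph{Statement (iii).} Let $\Psi(x)=x-1-\ln x$. By Cram\'er's theorem, $\mu(\eta\le x)=e^{-N(\Psi(x)+o(1))}$ for $0<x<1$. As $\Psi$ is strictly decreasing there, for $P>2a^*$ we get
\[
q=e^{-N(\Psi(2a^*/P)+o(1))}
\]
and
\[
\E[\eta P\,\one\{\eta P\le a^*/2\}]\ge\frac{a^*}4\,\mu\Bigl(\frac{a^*}4<\eta P\le\frac{a^*}2\Bigr)=e^{-N(\Psi(a^*/(2P))+o(1))}.
\]
Both values of $\Psi$ equal $\ln P+O(1)$ as $P\to\infty$. So $\Psi(a^*/(2P))<2\Psi(2a^*/P)$ once $P$ is large. For such a fixed $P\ge P_0$ and all large $N$, the hypotheses of Theorem~\ref{th:fades}(iii) hold, with $T_0=\log_2N+O(1)$. Since $\sqrt q\,T_0\to0$, (\ref{eq:fades}) gives $T^*\le T_0+C$. The matching lower bound is (\ref{eq:Tlow}) with $\xi=\sqrt q$.

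\end{document}
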